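\documentclass[letterpaper, 11pt]{article}
\usepackage{amssymb,amsmath,times}

\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\itemname}[1]{$\mathrm{[#1]}$}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\textbf{Proof:}}}{$\blacksquare$\vskip\belowdisplayskip}

\begin{document}

\title{Lineage Sorting Beyond the Coalescent:\\
Optimal Species Tree Estimation From Short Loci}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a species tree can be estimated consistently from loci of bounded
length without a model of the ancestral populations. We assume only that lineages
do not coalesce before their species meet, and that they coalesce soon afterwards
with probability at least $p$. If the shortest internal branch has length $f$, then
on the order of $f^{-1/2}\ln(1/p)$ sites per locus are necessary and sufficient.
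Above this threshold we determine the number of loci required, up to a constant in
the exponent and a logarithmic factor. We solve the same problem for gene trees
whose law is within a factor $1\pm\eps$ of the multispecies coalescent. There, two
transitions occur, at $(\eps/f)^{1/2}$ and at $(\eps/f)^2$ sites. Below the first,
every method that is consistent under the coalescent can be made to converge to a
wrong tree.
\end{abstract}

\section{Introduction}

Because of incomplete lineage sorting, the genealogy of a locus (its \emph{gene tree})
need not agree with the history of the populations that carry it (the \emph{species tree}).
The standard model of this discordance is the multispecies coalescent, or
MSC~\cite{RY03}, in which ancestral populations mate at random and loci are neutral.
Real loci are short, so their gene trees are poorly estimated, and at bounded locus
length several popular methods are inconsistent even under the MSC~\cite{RS15,RNW19}.
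Others, which work directly with the sequences, remain
consistent~\cite{DNR15,CK15,ALR19}. Their data requirement is well understood. With
$k$ sites per locus and $k\lesssim f^{-2}$, about $1/(f^2\sqrt{k})$ loci resolve a
branch of length $f$~\cite{MR17,DMNR17}.

These guarantees use a symmetry of the MSC: lineages that have entered the same
population behave alike, whichever species they came from. The symmetry can be broken
by subdivision of ancestral populations~\cite{SP08} and by selection~\cite{HLZ20}.
One method does not need it. The GLASS method of Mossel and Roch~\cite{MR10}, found
independently by Liu, Yu and Pearl~\cite{LYP10}, estimates the divergence of two species
by their smallest coalescence time across loci. DeGiorgio and Rosenberg~\cite{DR16}
examined eight methods under ancestral population structure, and GLASS was the only
consistent one. However, its guarantee requires \emph{every} locus to be estimated
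to within $O(f)$~\cite[Section 6]{MR10}. This takes on the order of $f^{-2}\ln m$ sites
for $m$ loci. At fixed $k$, any two species eventually have identical sequences at some
locus, and all the minima collapse to zero; see also~\cite{DD14}. DeGiorgio and Rosenberg
accordingly called for new methods. To our knowledge, no method has been shown to tolerate
both short loci and arbitrary ancestral structure.

Here we give such a method, which we call Tempered GLASS, and we show that it is
optimal. We keep only the two properties of gene trees on which GLASS rests.
Lineages cannot coalesce before their species meet, and they coalesce shortly afterwards
with probability at least $p$. Put $L=\ln(1/p)$. Our main result is that
\begin{equation*}
k\geq \frac{4L}{\sqrt f}\ \text{ sites suffice for consistency, while }\
k\leq \frac{L}{23\sqrt f}\ \text{ do not suffice for any method}
\end{equation*}
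(Propositions~\ref{prop:consistency} and~\ref{prop:lower}). The sufficient length does not
depend on the number of species or on the size of the tree, and no molecular clock is
needed. Up to logarithms, it is the fourth root of the length used by GLASS.
Above the threshold, for trees of bounded diameter $h$, the number of loci required is
\begin{equation*}
\exp\left(\Theta\left(L+\frac{L^2}{kf}+\left(\frac{L^4h}{kf^2}\right)^{1/3}\right)\right),
\end{equation*}
up to a logarithmic factor (Propositions~\ref{prop:rate} and~\ref{prop:lower}).

One might hope that this cost is due to gene tree distributions that are far from the MSC.
It is not. Suppose that the gene tree density is within a factor $1\pm\eps$ of an MSC
density. We show that no number of loci suffices when $k\ll\sqrt{\eps/f}$, and that when
$k\gg1+\sqrt{\eps/f}$ the number required is of order
\begin{equation*}
\left(\frac1f+\frac{1}{f^2\sqrt k}\right)
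\exp\left(\Theta\left(\left(\frac{\eps^2}{kf^2}\right)^{1/3}\right)\right),
\end{equation*}
again up to a logarithmic factor (Propositions~\ref{prop:near} and~\ref{prop:mimic}).
Thus the trade-off of~\cite{MR17}, which is the case $\eps=0$, survives a model error
$\eps$ precisely when $k\gtrsim(\eps/f)^2$. For $k\ll\sqrt{\eps/f}$, a perturbed MSC on one
tree can produce exactly the sequence distribution of the \emph{unperturbed} MSC on another,
so that no test of fit can reveal the error. All of these are worst-case statements. The
lower bounds hold already for three species under a clock, but they do not rule out better
rates within a specific parametric model of structure or selection.

The method replaces the minimum over loci by the average of an unbiased estimator of a
Chebyshev polynomial. The square root in the threshold has the same origin as in the
Lanczos method for extreme eigenvalues~\cite{KW92}. Chebyshev estimators paired with
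moment-matching lower bounds are an established tool in statistics~\cite{WY19}. In
particular, \cite{TKV17,VKVK19} use this circle of ideas to learn a binomial mixture in
Wasserstein distance, and we borrow from~\cite{VKVK19} the device of matching moments on a
short window. Our problem concerns instead the \emph{endpoint} of a mixing distribution.
Endpoints are studied in~\cite{GT04,RR10,BKY18}; for Gaussian noise, the upper and lower
bounds of~\cite{BKY18} differ by a power of the logarithm of the sample size. We obtain
matching exponents by controlling the variance through the growth of the polynomial in the
complex plane. Complex analysis plays a similar role in population recovery~\cite{DOS17,PSW17}.

\paragraph{Organization.} Section~\ref{section:setup} states the assumptions and
Section~\ref{section:method} describes the method. Section~\ref{section:sufficient} collects
the estimates used to analyze it. Consistency and rates are proved in
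Section~\ref{section:consistency}, and the matching lower bounds in
Section~\ref{section:lower}. Section~\ref{section:near} treats perturbations of the MSC.
Section~\ref{section:general} allows recombination within loci, which moves the threshold
to $L/f$.

\section{Basic Setup}\label{section:setup}

\paragraph{Species tree.} The species tree $S$ is a rooted binary tree with $n\geq3$
labelled leaves. Its branch lengths are measured in mutation units, and $d_{ab}$ is the
length of the path between leaves $a$ and $b$. We assume that:
\begin{itemize}
\item every internal branch has length at least $f$, where $0<f\leq1$;
\item $d_{ab}\leq h$ for all $a,b$, so that $f\leq h$.
\end{itemize}
The tree satisfies the \emph{clock} if all leaves are equally far from the root.

\paragraph{Gene trees.} There are $m$ loci, with one allele from each species. Their gene
trees are independent with a common law $Q$. A gene tree $G$ has the same leaves as $S$ and
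nonnegative edge lengths, and $D_{ab}$ denotes its path metric. Fix $0<p\leq1/16$ and let
$L=\ln(1/p)$. We assume that, for all leaves $a\neq b$,
\begin{align*}
&\text{(Isolation)} && D_{ab}\geq d_{ab}\ \text{ almost surely},\\
&\text{(Sorting)} && \prob[D_{ab}\leq d_{ab}+f/4]\geq p.
\end{align*}
Otherwise $Q$ is arbitrary and unknown. Isolation holds if separated species exchange no
genes and, as in~\cite[Section 7]{MR10}, all lineages in a branch mutate at the same rate.
Population sizes, subdivision, selection and multiple mergers affect only $p$. Under the
MSC with bounded population sizes one can take $p$ of order $f$.

\paragraph{Sequences.} Each locus has $k$ sites, which evolve independently on its gene tree
under the Jukes--Cantor model. The root state is uniform on four letters. An edge of length
$t$ \emph{retains} the state with probability $e^{-t}$, and otherwise replaces it with an
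independent uniform letter. We write $\overline{Q}$ for the law of the $n$ leaf sequences of
one locus.

\paragraph{Inference problem.} Given the sequences and the bounds $f,h,p$, we seek the
unrooted topology of $S$, or its rooted topology if the clock is known to hold. A method is
\emph{consistent} if its error probability tends to $0$ as $m\to\infty$ with $k$ fixed.
Our upper bounds cover both versions of the problem. Our lower bounds are for the rooted
version with $n=3$.

The letters $c,C$ denote positive constants that may change from line to line. In the upper
bounds on $m$ they may depend on a fixed bound $H\geq h$, and in Section~\ref{section:near}
also on a bound $K$ for the coalescence rates. In the lower bounds they are absolute.

\section{Species Tree Estimation}\label{section:method}

\paragraph{Polynomials of the gene distance.} Fix a locus and two leaves $a,b$. Let $\xi_j=1$
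if their sequences agree at site $j$, and $\xi_j=-1/3$ otherwise. Given $G$, the $\xi_j$ are
independent, with mean $x=e^{-D_{ab}}$ and variance $(1-x)(x+1/3)$. Let $e_i$ be the $i$-th
elementary symmetric polynomial. For a real polynomial $P(z)=\sum_i\gamma_iz^i$ of degree at
most $k$, and for $s\geq0$, define
\begin{equation*}
\widehat P_{ab}(s)=\sum_i\gamma_i\,e^{is}\binom{k}{i}^{-1}e_i(\xi_1,\ldots,\xi_k),
\end{equation*}
where $i$ is the summation index. Then
\begin{equation*}
\E[\widehat P_{ab}(s)\,|\,G]=P(e^{s-D_{ab}}).
\end{equation*}
We write $M_{ab}(s)=\E[P(e^{s-D_{ab}})]$ for the unconditional mean.

\paragraph{Inference method.} Think of $s$ as a guess for $d_{ab}$. If $s\leq d_{ab}$, then
$e^{s-D_{ab}}\in[0,1]$ at every locus. If $s$ is somewhat larger, then $e^{s-D_{ab}}$ exceeds
$1$ with probability at least $p$. We therefore choose a nonnegative $P$ that is small on
$[0,1]$ and grows quickly beyond $1$, and we look for the first $s$ at which $M_{ab}(s)$ is
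large. Figure~\ref{figure:alg} gives the algorithm. It uses a number of arithmetic operations
polynomial in $n$, $m$, $k$ and $(h+1)/\eta$.

\begin{figure}[h]
\framebox{
\begin{minipage}{12.2cm}
{\small \textbf{Algorithm} Tempered GLASS\\
\textit{Input:} Sequences at $m$ loci; a polynomial $P$, a level $\theta$, a step $\eta$, an odd integer $B$;\\
\textit{Output:} A tree topology;
\begin{itemize}
\item \itemname{Averaging} Form $B$ disjoint blocks of $\lfloor m/B\rfloor$ loci. For every
pair $a,b$ and every grid point $s\in\eta\mathbb{Z}\cap[0,h+1]$, let $\widehat M_{ab}(s)$ be
the median of the block averages of $\widehat P_{ab}(s)$;
\item \itemname{Distances} Let $\hat d_{ab}$ be the least grid point with
$\widehat M_{ab}(s)>\theta$, or $h+1$ if there is none;
\item \itemname{Output} Resolve each set of four leaves by the pairing $ab|a'b'$ that minimizes
$\hat d_{ab}+\hat d_{a'b'}$. Under the clock, resolve instead each set of three leaves by its
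closest pair. Return the tree with these resolutions, if there is one.
\end{itemize}
}
\end{minipage}
}\caption{Algorithm Tempered GLASS.}\label{figure:alg}
\end{figure}

\section{Sufficient Conditions}\label{section:sufficient}

\paragraph{Distances.} We start with the usual condition for the last step to succeed.

\begin{proposition}[Sufficient Condition]\label{prop:sufficient}
Let $d^*$ be the path metric of $S$ for some choice of branch lengths in which every internal
branch has length at least $f^*$. Suppose that all the errors $\hat d_{ab}-d^*_{ab}$ lie in one
interval of length less than $f^*$. Then the algorithm finds the unrooted topology of $S$. If
these branch lengths satisfy the clock, its rooted version finds the rooted topology.
\end{proposition}
\begin{proof}
Under $d^*$, the correct pairing of four leaves beats the other two by at least $2f^*$. Under
the clock, the same is true of the closest pair among three leaves. The errors change these
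differences by less than $2f^*$. A binary tree is determined by its quartets, and a rooted one
by its triples, and can be built from them in polynomial time~\cite{SS03}.
\end{proof}

\paragraph{Sampling error.} If $\E[\widehat P_{ab}(s)^2]\leq V$ and the blocks have size at
least $4V/t^2$, then a block average misses $M_{ab}(s)$ by $t$ or more with probability at most
$1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. We will
always have $\eta\geq cf$, so there are at most $Cn^2/f$ triples $(a,b,s)$. Hence, for
$0<\delta<1$ and $B$ of order $\ln(n/(f\delta))$,
\begin{equation}\label{eq:mom}
m\geq C\left(1+\frac{V}{t^2}\right)\ln\frac{n}{f\delta}
\end{equation}
loci ensure that, with probability at least $1-\delta$, we have
$|\widehat M_{ab}(s)-M_{ab}(s)|<t$ for all triples whose second moment is at most $V$.

The coefficients of our polynomials are very large, so a term-by-term bound on $V$ would be
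poor. We use the following instead.

\begin{proposition}[Second Moment]\label{prop:moment}
Let $z=e^{s-D_{ab}}$, $\sigma^2=(e^s-z)(z+e^s/3)$ and $r_j=2\sigma\sqrt{j/k}$. Then
\begin{equation*}
\E[\widehat P_{ab}(s)^2\,|\,G]\leq\sum_{j\geq0}4^{-j}
\max_{z'\in\mathbb{C},\ |z'-z|\leq r_j}|P(z')|^2.
\end{equation*}
\end{proposition}
\begin{proof}
Given $G$, the variables $\zeta_j=e^s\xi_j-z$ are independent and centered, with variance
$\sigma^2$. Substituting $e^s\xi_j=z+\zeta_j$ gives the Hoeffding decomposition~\cite{Hoe48}
\begin{equation*}
\widehat P_{ab}(s)=\sum_{j=0}^k\frac{P^{(j)}(z)}{j!}\binom kj^{-1}e_j(\zeta_1,\ldots,\zeta_k).
\end{equation*}
The terms are orthogonal, so
\begin{equation*}
\E[\widehat P_{ab}(s)^2\,|\,G]=\sum_{j=0}^k\left(\frac{P^{(j)}(z)}{j!}\right)^2\binom kj^{-1}\sigma^{2j}.
\end{equation*}
For $j\geq1$ we have $\binom kj^{-1}\sigma^{2j}\leq(j\sigma^2/k)^j=4^{-j}r_j^{2j}$. Now apply
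Cauchy's estimate on the circle of radius $r_j$ about $z$.
\end{proof}

\begin{proposition}[Growth]\label{prop:growth}
Let $P$ have degree at most $N$, with $|P|\leq1$ on $[-1,1]$. Let $\gamma\geq0$,
$z\in[0,1+\gamma]$, and $z'\in\mathbb{C}$ with $|z'-z|\leq r$. Then
\begin{equation}\label{eq:edge}
|P(z')|\leq\exp\left(N\sqrt{2(\gamma+r)}\right).
\end{equation}
If $z<1$, then also
\begin{equation}\label{eq:bulk}
|P(z')|\leq\exp\left(Nr/\sqrt{1-z}\right).
\end{equation}
\end{proposition}
\begin{proof}
Define $g\geq0$ by $2\cosh g=|1-z'|+|1+z'|$. Bernstein's inequality for
ellipses~\cite[Chapter 4]{DL93} states that $|P(z')|\leq e^{Ng}$. Moreover
$g^2\leq|1-z'|+|1+z'|-2$. By the triangle inequality this is at most $2(\gamma+r)$, which
gives~\eqref{eq:edge}. For $t>0$ and complex $u$ we have
$|t+u|\leq t+\mathrm{Re}\,u+|u|^2/(2t)$. Apply this with $t=1\pm z$ and $u=\pm(z'-z)$ to get
$g^2\leq r^2/(1-z^2)\leq r^2/(1-z)$.
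\end{proof}

To sum the series in Proposition~\ref{prop:moment} we will use that $\sum_j4^{-j}e^{j/2}<2$ and
that, by Young's inequality, for $A,j\geq0$,
\begin{equation}\label{eq:young}
Aj^{1/2}\leq j/2+A^2,\qquad Aj^{1/4}\leq j/2+A^{4/3}.
\end{equation}

\section{Statistical Consistency}\label{section:consistency}

Let $T_N$ be the Chebyshev polynomial, with $T_N(\cos t)=\cos Nt$ and $T_N(\cosh t)=\cosh Nt$.
In this section we take
\begin{equation*}
N=\left\lceil L\sqrt{2/f}\right\rceil,\qquad P=T_N^2,\qquad\theta=2,\qquad\eta=f/4.
\end{equation*}
Since $L\geq\ln16$ and $f\leq1$, the degree of $P$ is $2N\leq4L/\sqrt f$.

\paragraph{Consistency.} The first result places no restriction on $n$ or $h$.

\begin{proposition}[Consistency]\label{prop:consistency}
Assume Isolation and Sorting. If $k\geq4L/\sqrt f$, then Tempered GLASS, with any fixed $B$,
is consistent.
\end{proposition}
\begin{proof}
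If $s\leq d_{ab}$, then $e^{s-D_{ab}}\in[0,1]$, so $M_{ab}(s)\leq1$. If $s\geq d_{ab}+2\eta$, then
with probability at least $p$ we have $e^{s-D_{ab}}\geq e^\eta\geq\cosh\sqrt{2\eta}$. Since $P$
is nonnegative and increases on $[1,\infty)$,
\begin{equation*}
M_{ab}(s)\geq p\cosh^2\left(N\sqrt{2\eta}\right)\geq\frac p4\,e^{N\sqrt{2f}}\geq\frac p4\,e^{2L}\geq4.
\end{equation*}
Suppose that
\begin{equation}\label{eq:good}
|\widehat M_{ab}(s)-M_{ab}(s)|<1\quad\text{for all $a,b$ and all grid points }s\leq d_{ab}+3\eta.
\end{equation}
Then $0<\hat d_{ab}-d_{ab}\leq3\eta<f$ for all pairs, and Proposition~\ref{prop:sufficient}
applies with $d^*=d$. By the law of large numbers, the probability of~\eqref{eq:good} tends to $1$.
\end{proof}

\paragraph{Rates.} Define
\begin{equation*}
\Lambda=L+\frac{L^2}{kf}+\left(\frac{L^4h}{kf^2}\right)^{1/3}.
\end{equation*}

\begin{proposition}[Rate]\label{prop:rate}
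Assume Isolation and Sorting, and let $k\geq4L/\sqrt f$. With $B$ as in~\eqref{eq:mom}, Tempered
GLASS is correct with probability at least $1-\delta$ whenever
\begin{equation*}
m\geq e^{C\Lambda}\ln\frac{n}{f\delta}.
\end{equation*}
\end{proposition}
\begin{proof}
By~\eqref{eq:mom} and~\eqref{eq:good}, it is enough to show that
$\E[\widehat P_{ab}(s)^2\,|\,G]\leq e^{C\Lambda}$ for $0\leq s\leq d_{ab}+3\eta$. In this range
$z\leq e^{3\eta}\leq1+2f$ and $s\leq2h$. Writing $e^s-z=(e^s-1)+(1-z)$, we get
\begin{equation*}
\sigma^2\leq C\left(h+\max\{1-z,0\}\right).
\end{equation*}
Let $|z'-z|\leq r_j$. If $1-z\geq h$, then $r_j\leq C\sqrt{(1-z)j/k}$, so~\eqref{eq:bulk}
and~\eqref{eq:young} give
\begin{equation*}
\ln|P(z')|^2\leq CN\sqrt{j/k}\leq j/2+CN^2/k.
\end{equation*}
If $1-z<h$, then $r_j\leq C\sqrt{hj/k}$, so~\eqref{eq:edge} and~\eqref{eq:young} give
\begin{equation*}
\ln|P(z')|^2\leq CN\sqrt f+CN(hj/k)^{1/4}\leq j/2+CN\sqrt f+C(N^4h/k)^{1/3}.
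\end{equation*}
Since $N\leq2L/\sqrt f$, both bounds are at most $j/2+C\Lambda$.
Proposition~\ref{prop:moment} finishes the proof.
\end{proof}

\section{Optimality}\label{section:lower}

We now show that both results are tight. For a complex measure $\mu$ and a strictly positive
probability $\pi$ on a finite set, write $\|\mu\|_\pi^2=\sum_\omega|\mu(\omega)|^2/\pi(\omega)$.
This norm dominates the $\ell^1$ norm, and $\chi^2(\mu,\pi)=\|\mu-\pi\|_\pi^2$.

Suppose that $Q,Q'$ are admissible for different topologies and that some method is correct with
probability $3/4$ under both. The laws of the $m$ loci are then at total variation distance at
least $1/2$. By subadditivity, and by Pinsker's inequality,
\begin{equation}\label{eq:twopoint}
m\geq\frac{1}{2\,\mathrm{TV}(\overline Q,\overline{Q'})},\qquad
m\geq\frac{1}{2\,\chi^2(\overline Q,\overline{Q'})}.
\end{equation}

\paragraph{Matching moments.} A signed measure $\nu$ \emph{has order $q$} if it integrates every
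polynomial of degree less than $q$ to zero. Order $0$ is no restriction. We write $|\nu|$ for the
total mass of $\nu_++\nu_-$.

\begin{proposition}[Moment Matching]\label{prop:match}
Let $\pi_y$ be a measure of total mass $1$ on a finite set, with entries that are polynomials in
$y$. Let $y_0$ be real, with $\pi_{y_0}$ a strictly positive probability, and suppose that
$\|\pi_y-\pi_{y_0}\|_{\pi_{y_0}}^2\leq\kappa|y-y_0|^2$ for all complex $y$ with $|y-y_0|\leq2R$.
If $\nu$ has order $q$ and is supported in $[y_0-R,y_0+R]$, then
\begin{equation*}
\left\|\int\pi_y^{\otimes k}\,\nu(dy)\right\|_{\pi_{y_0}^{\otimes k}}\leq2^{1-q}\,e^{2\kappa kR^2}\,|\nu|.
\end{equation*}
\end{proposition}
\begin{proof}
On the circle $|y-y_0|=2R$,
\begin{equation*}
\|\pi_y^{\otimes k}\|^2_{\pi_{y_0}^{\otimes k}}
=\left(1+\|\pi_y-\pi_{y_0}\|^2_{\pi_{y_0}}\right)^k\leq e^{4\kappa kR^2}.
\end{equation*}
By Cauchy's formula, the coefficient of $(y-y_0)^j$ in $\pi_y^{\otimes k}$ has norm at most
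$(2R)^{-j}e^{2\kappa kR^2}$. The terms with $j<q$ integrate to zero. Each other term contributes at
most $2^{-j}e^{2\kappa kR^2}|\nu|$.
\end{proof}

\paragraph{Lower bounds.} We apply this with $-\ln y$ the height of the first coalescence.

\begin{proposition}[Lower Bounds]\label{prop:lower}
Let $4f\leq h\leq1$. Let $S_1$ and $S_2$ be the clock trees $12|3$ and $13|2$ with splits at
heights $h/2-f$ and $h/2$. For every $k$ there are laws $Q_1,Q_2$ on clock gene trees, satisfying
Isolation and Sorting for $S_1,S_2$ respectively, with the following properties.
\begin{enumerate}
\item If $k\leq L/(23\sqrt f)$, then $\overline{Q_1}=\overline{Q_2}$, so no method is consistent.
\item Any method that is correct with probability $3/4$ under both laws needs $m\geq ce^{c\Lambda}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The gene trees.} Let $G_{12}(y)$ be the clock tree in which $1$ and $2$ coalesce at height
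$-\ln y$ and $3$ joins them at height $2$. Define $G_{13}(y)$ in the same way. Let $G_0$ be the tree
in which all three lineages merge at height $h/2$.

Without its root, $G_{12}(y)$ is a star with retention probabilities $y$, $y$ and $e^{-4}/y$. All
three edges retain the state with probability $e^{-4}y$. Only those of $1,2$ do so with probability
$y^2-e^{-4}y$. Only those of $1,3$ do so with probability $e^{-4}(1-y)$, and likewise for $2,3$. In
all other cases the three letters are independent and uniform. So the law $\pi_y$ of one site is a
polynomial of degree $2$ in $y$, with absolute coefficients. For $2/5\leq y<1$, every pattern has
probability at least $(1-y)(1-e^{-4}/y)/64\geq(1-y)/128$.

\emph{The laws.} Put $y_1=e^{-h/2}$ and $y_*=e^fy_1$, so that $y_1<y_*\leq y_1+f$. Take an integer
$q\geq1$ and $0<W\leq1/8$ such that
\begin{equation}\label{eq:admissible}
16q^2f\leq L^2W.
\end{equation}
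Let $\iota$ be the increasing affine map from $I=[y_1-W,y_1]$ onto $[-1,1]$. Let $l_0,\ldots,l_q$ be
the Lagrange basis for the nodes $x_j=\iota^{-1}(\cos(j\pi/q))$. The measure
\begin{equation*}
\nu=\delta_{y_*}-\sum_{j=0}^ql_j(y_*)\,\delta_{x_j}
\end{equation*}
has order $q+1$. The sign of $l_j(y_*)$ is $(-1)^j=T_q(\iota(x_j))$. Hence, by~\eqref{eq:edge}
and~\eqref{eq:admissible},
\begin{equation*}
\Delta:=\sum_j|l_j(y_*)|=T_q(\iota(y_*))\leq e^{2q\sqrt{f/W}}\leq p^{-1/2}.
\end{equation*}
The positive and negative parts of $\nu$ both have mass $(1+\Delta)/2$. Normalize them to
probabilities $\mu_+$ and $\mu_-$. Then $\mu_-$ is supported in $I$, $\mu_+$ is supported in
$I\cup\{y_*\}$, and $\mu_+(\{y_*\})\geq1/\Delta$.

Under $Q_1$ the gene tree is $G_{12}(y)$ with $y\sim\mu_+$, or $G_{13}(y)$ with $y\sim\mu_-$, or
$G_0$, with probabilities $1/4$, $1/4$ and $1/2$. To define $Q_2$, exchange $\mu_+$ and $\mu_-$.
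Isolation follows from the supports of $\mu_\pm$. The tree $G_0$ gives Sorting for the two pairs
separated by the root. The sister pair coalesces exactly at its split with probability at least
$1/(4\Delta)\geq\sqrt p/4\geq p$.

The difference $\overline{Q_1}-\overline{Q_2}$ equals
\begin{equation}\label{eq:diff}
\frac14\int\pi_y^{\otimes k}\,(\mu_+-\mu_-)(dy)
\end{equation}
minus the same measure with leaves $2$ and $3$ exchanged. It vanishes if $q=2k$.

\emph{Part 1.} Take $q=2k$ and $W=1/8$. Condition~\eqref{eq:admissible} reads $512k^2f\leq L^2$, which
holds.

\emph{Part 2.} Let $\Lambda'$ be the larger of the last two terms of $\Lambda$, and let $c_0\leq1/16$
be a small constant fixed below. Suppose first that $c_0\Lambda'<32L$, so that $\Lambda\leq CL$. In
this case use instead the laws that give mass $1-p$ to $G_0$ and mass $p$ to $G_{12}(y_*)$,
respectively $G_{13}(y_*)$. They are at total variation distance $p$, so $m\geq e^L/2$
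by~\eqref{eq:twopoint}.

Otherwise set
\begin{equation*}
q=\min\left\{2k,\lfloor c_0\Lambda'/16\rfloor\right\},\qquad
W=c_0\max\left\{q/k,\sqrt{qh/k}\right\}\leq1/8.
\end{equation*}
If $\Lambda'=L^2/(kf)$, then $16q^2f\leq c_0L^2q/k$. In the other case
$16q^{3/2}f\leq c_0L^2\sqrt{h/k}$. Either way~\eqref{eq:admissible} holds. If $q=2k$, the two
sequence laws coincide and we are done.

If $q<2k$, then $q\geq L$ and $q\geq c_0\Lambda'/32$, so $q\geq c\Lambda$. Also $f\leq W$
by~\eqref{eq:admissible}. Apply Proposition~\ref{prop:match} to~\eqref{eq:diff} with $y_0=y_1-W$ and
$R=2W$. We have $y_0\geq2/5$ and $1-y_0\geq h/4+W$, so we may take $\kappa=C/(h+W)$. Therefore
\begin{equation*}
\kappa kR^2\leq Ck\min\{W,W^2/h\}\leq Cc_0q,
\end{equation*}
where $C$ does not depend on $c_0$. For $c_0$ small this gives
$\mathrm{TV}(\overline{Q_1},\overline{Q_2})\leq Ce^{-q/2}$, and~\eqref{eq:twopoint} applies.
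\end{proof}

Note that $\Lambda=O(L)$ exactly when $k\gtrsim Lh/f^2$. This is the length at which each of about
$1/p$ loci can be estimated to within $O(f)$. So the length used by GLASS is, up to a constant, the
least one at which any method can succeed with a number of loci polynomial in $1/p$.

\section{Tolerance to Model Error}\label{section:near}

We next suppose that the MSC is nearly correct.

Attach an infinite branch above the root of $S$. Under the MSC, any two lineages at the same point of
$S$ coalesce at a rate $\lambda$ per unit length. We allow $\lambda$ to be an unknown measurable function
of the point, with values in $[1/K,K]$. If $v$ is the most recent common ancestor of $a$ and $b$ in $S$,
then $D_{ab}-d_{ab}$ is distributed as $Z_v$, twice the length that two lineages travel above $v$ before
they coalesce. The density $\rho_v$ of $Z_v$ is at most $K/2$, and on $[0,1]$ it is at least
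$\rho_0=e^{-K/2}/(2K)$.

For $0\leq\eps\leq1$, call $Q$ an \emph{$\eps$-perturbed coalescent} if there is such an MSC for which,
for all $a,b$, the variable $D_{ab}-d_{ab}$ has a density between $(1-\eps)\rho_v$ and $(1+\eps)\rho_v$.
For example, suppose that loci follow the MSC, but that the chance of including a locus in the data set
varies with its gene tree by a factor of at most $1+\eps$. The included loci then follow an
$\eps$-perturbed coalescent. Put
\begin{equation*}
\Gamma=\left(\frac{\eps^2}{kf^2}\right)^{1/3},\qquad m_0=\frac1f+\frac{1}{f^2\sqrt k}.
\end{equation*}

\paragraph{Upper bound.} We no longer try to estimate $d_{ab}$ to within $f$. We accept a larger bias and
show that, up to a small error, the biased distances form another tree metric on $S$. This idea is used
in~\cite{DNR15} for the average of the $\xi_j$.

\begin{proposition}[Rate: Perturbed Coalescent]\label{prop:near}
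Let $\eps,f\leq c$ and $k\geq C(1+\sqrt{\eps/f})$. There are $P,\theta,\eta$, depending only on
$\eps,f,k,K$, such that for every $\eps$-perturbed coalescent Tempered GLASS is correct with probability
at least $1-\delta$ whenever
\begin{equation*}
m\geq C\,m_0\,e^{C\Gamma}\ln\frac{n}{f\delta}.
\end{equation*}
\end{proposition}
\begin{proof}
Let $N\geq2$ be an integer, chosen in Step 4, and let $w=N^{-2}$. None of the constants below depends on $N$.

\emph{Step 1: the polynomial.} Take $P=F^2$, where $F$ is the Fej\'er polynomial
\begin{equation*}
F(z)=\frac{1-T_N(z)}{N^2(1-z)}.
\end{equation*}
We have $F(\cos t)=\sin^2(Nt/2)/(N^2\sin^2(t/2))\in[0,1]$. All zeros of $F$ lie in $[-1,1)$ and
$F(1)=1$, so its Taylor coefficients at $1$ are nonnegative. As $F'(1)=(N^2-1)/6\geq1/(8w)$, the
polynomial $P$ increases on $[1,\infty)$ and
\begin{equation}\label{eq:rise}
P(e^t)\geq1+t/(4w),\qquad t\geq0.
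\end{equation}

Let $\phi(z)=w/\max\{w,1-z\}$. We claim that, for $z\in[0,1+\gamma]$ and $|z'-z|\leq r$,
\begin{equation}\label{eq:local}
|P(z')|\leq16\,\phi(z)^2\exp\left(2N\sqrt{2\gamma}+6N\sqrt r\right).
\end{equation}
By~\eqref{eq:edge}, both $|F(z')|$ and $|T_N(z')|$ are at most $E=\exp(N\sqrt{2\gamma}+N\sqrt{2r})$. This
proves the claim if $\phi(z)=1$. Otherwise $\phi(z)=w/(1-z)$. If $r\leq(1-z)/2$, the definition of $F$
gives $|F(z')|\leq4\phi(z)E$. If $r>(1-z)/2$, then $1\leq2N^2r\,\phi(z)\leq4e^{N\sqrt r}\phi(z)$, so
$|F(z')|\leq4e^{N\sqrt r}\phi(z)E$. Squaring gives~\eqref{eq:local}.

Fix $A\geq0$ with $Aw\leq1$, and let $C_A$ denote constants that may also depend on $A$. For
$0\leq z\leq e^{Aw}$ we can take $\gamma=2Aw$, so that $N\sqrt{2\gamma}=2\sqrt A$. Use~\eqref{eq:local} with
$r=0$, and with $r=w$ in Cauchy's estimate. This gives $P(z)\leq C_A\phi(z)^2$ and
$|P'(z)|\leq C_A\phi(z)^2/w$. Since $\int_0^1\phi^2\leq2w$, the function $\Phi(u)=P(e^{-u})$ satisfies
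\begin{equation}\label{eq:variation}
\int_{-Aw}^\infty|\Phi'(u)|\,du=\int_0^{e^{Aw}}|P'(z)|\,dz\leq C_A.
\end{equation}
For $u>0$ we have $1/(1-e^{-u})\leq1+1/u$, so $\phi(e^{-u})\leq w+\min\{1,w/u\}$. Hence, for any $Z\geq0$
with density at most $K$ and any $t\leq Aw$,
\begin{equation}\label{eq:mass}
\E[\phi(e^{t-Z})^2]\leq KAw+2w^2+4Kw\leq C_Aw.
\end{equation}
This applies both to $Z_v$ and to $D_{ab}-d_{ab}$. For $0\leq s\leq d_{ab}+Aw$ we have $\sigma\leq C$, so
Proposition~\ref{prop:moment}, \eqref{eq:local}, \eqref{eq:mass} and~\eqref{eq:young} give
\begin{equation}\label{eq:var}
\E[\widehat P_{ab}(s)^2]\leq C_Aw\sum_{j\geq0}4^{-j}e^{CN(j/k)^{1/4}}
\leq C_Aw\exp\left(C(N^4/k)^{1/3}\right).
\end{equation}

\emph{Step 2: the crossing point.} For an internal node $v$, let $g_v(t)=\E[\Phi(Z_v-t)]$. Under the
unperturbed MSC this is $M_{ab}(d_{ab}+t)$. We have
\begin{equation*}
g_v'(t)=-\int_0^\infty\Phi'(x-t)\rho_v(x)\,dx.
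\end{equation*}
By~\eqref{eq:variation}, $|g_v'(t)|\leq C_A$ for $t\leq Aw$. For $0\leq t\leq1$, split the integral at
$x=t$. Since $-\Phi'\geq0$ on $(-\infty,0]$, \eqref{eq:rise} and~\eqref{eq:variation} with $A=0$ give
\begin{equation*}
g_v'(t)\geq\rho_0(\Phi(-t)-1)-C\geq\rho_0t/(4w)-C.
\end{equation*}
So there is a constant $A_1>0$ such that $g_v'\geq1$ on $[A_1w,1]$. By~\eqref{eq:mass} there is a constant
$C_1$ such that $g_v\leq C_1w$ on $(-\infty,A_1w]$, provided $A_1w\leq1$. Set
\begin{equation*}
\theta=(C_1+2)w,\qquad A_2=A_1+C_1+2.
\end{equation*}
We require $N\geq N_0$, where the constant $N_0\geq2$ is so large that $(A_2+2)w\leq1/2$. Then
$\theta\leq1/2$, and there is a unique $\psi_v\in(A_1w,A_2w]$ with $g_v(\psi_v)=\theta$. Moreover, for
$0<\eta\leq w$,
\begin{equation}\label{eq:cross}
g_v\leq\theta-\eta\ \text{ on }(-\infty,\psi_v-\eta],\qquad
g_v\geq\theta+\eta\ \text{ on }[\psi_v+\eta,\psi_v+2\eta].
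\end{equation}

\emph{Step 3: a new tree metric.} We also require $w\geq f/4$. Let $d^*_{ab}=d_{ab}+\psi_v$, where $v$ is
the most recent common ancestor of $a$ and $b$, and put $\psi=0$ at the leaves. Then $d^*$ is the path
metric of $S$ in which a branch of length $\ell$, from $v$ up to its parent $u$, receives the length
\begin{equation*}
\ell^*=\ell+(\psi_u-\psi_v)/2.
\end{equation*}
If the old lengths satisfy the clock, so do the new ones.

Consider an internal branch and let $t^*=2\ell+\psi_u$, so that $2\ell^*=t^*-\psi_v$. If
$t^*\geq(A_2+1)w$, then $2\ell^*\geq w\geq f/4$. Suppose instead that $t^*<(A_2+1)w$. The event
$Z_v<2\ell$ has probability $\alpha\geq1-e^{-f/K}\geq f/(2K)$, and on it $\Phi(Z_v-t^*)\geq1$. Given its
complement, $Z_v-2\ell$ is distributed as $Z_u$. Therefore
\begin{equation*}
g_v(t^*)\geq\alpha+(1-\alpha)g_u(\psi_u)=\theta+\alpha(1-\theta)\geq g_v(\psi_v)+\frac{f}{4K}.
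\end{equation*}
Since $g_v\leq\theta$ on $(-\infty,\psi_v]$, we have $t^*>\psi_v$. The bound $|g_v'|\leq C_{A_2+1}$ now
gives $t^*-\psi_v\geq cf$. In both cases $\ell^*\geq f^*:=c_1f$, for a constant $0<c_1\leq1/8$. Set
$\eta=f^*/4$, which is at most $w$.

\emph{Step 4: the perturbation.} Since $P\geq0$, the true mean $M_{ab}(d_{ab}+t)$ lies between
$(1-\eps)g_v(t)$ and $(1+\eps)g_v(t)$. Our last requirement is $\eps w\leq c_2f$, where
$c_2=c_1/(8(C_1+3))$. It ensures that $\eps(\theta+\eta)\leq\eta/2$. Then~\eqref{eq:cross} gives
\begin{align*}
M_{ab}(s)&\leq\theta-\eta/2&&\text{for }s\leq d^*_{ab}-\eta,\\
M_{ab}(s)&\geq\theta+\eta/2&&\text{for }d^*_{ab}+\eta\leq s\leq d^*_{ab}+2\eta.
\end{align*}
Suppose that the sampling error is below $\eta/2$ at all grid points $s\leq d^*_{ab}+2\eta$. Then
$\hat d_{ab}-d^*_{ab}\in[-\eta,2\eta]$, and Proposition~\ref{prop:sufficient} applies.
By~\eqref{eq:mom}, and~\eqref{eq:var} with $A=A_2+2$, this happens with probability at least $1-\delta$ once
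\begin{equation}\label{eq:final}
m\geq\frac{Cw}{f^2}\exp\left(C(N^4/k)^{1/3}\right)\ln\frac n{f\delta}.
\end{equation}

Finally, take
\begin{equation*}
N=\left\lceil\max\left\{N_0,\ \sqrt{\eps/(c_2f)},\ \min\{k^{1/4},f^{-1/2}\}\right\}\right\rceil.
\end{equation*}
If $\eps\leq c_2$ and $f\leq N_0^{-2}$, then $N\leq2f^{-1/2}$, and all three requirements hold. The
assumption on $k$ gives $\deg P=2N-2\leq k$. Since $w\leq f+k^{-1/2}$ and $N^4/k\leq C(1+\Gamma^3)$, the
stated bound on $m$ implies~\eqref{eq:final}.
\end{proof}

\paragraph{Lower bound.} In the next result the whole gene tree law is close to the MSC, not only its
pairwise marginals, and the competing law is an exact MSC.

\begin{proposition}[Undetectable Perturbations]\label{prop:mimic}
Let $f\leq1/4$ and $0\leq\eps\leq1$. Let $Q_{12}$ and $Q_{13}$ be the MSC laws, with $\lambda\equiv1$, on the
clock trees $12|3$ and $13|2$ with splits at heights $1-f$ and $1$. For every $k$ there is a gene tree law
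$Q$ with
\begin{equation*}
1-\eps\leq\frac{dQ}{dQ_{12}}\leq1+\eps
\end{equation*}
and the following properties.
\begin{enumerate}
\item If $k\leq c\sqrt{\eps/f}$, then $\overline Q=\overline{Q_{13}}$. Hence every method that is consistent
under the MSC with $k$ sites converges, under $Q$, to the wrong tree.
\item Any method that is correct with probability $3/4$ under both $Q$ and $Q_{13}$ needs
$m\geq c\,m_0\,e^{c\Gamma}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Coordinates.} Describe a gene tree by its topology, by $y=e^{-t}$ where $t$ is the height of the first
coalescence, and by the gap $x$ between the two coalescences. Let $y_1=e^{-1}$. Let $Q_0$ be the coalescent
started from three lineages at height $1$. On each topology it has density $e^3y^2e^{-x}$, for $0<y<y_1$ and
$x>0$. We have
\begin{equation*}
Q_{12}=e^{-f}Q_0+\mathcal A_{12},\qquad Q_{13}=e^{-f}Q_0+\mathcal A_{13},
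\end{equation*}
where $\mathcal A_{12}$ is carried by the topology $12|3$ and accounts for coalescence in the short branch.
In the variables $(t,x)$ its density is $e^{-(t-1+f)}e^{-(t+x-1)}\leq2e^{-x}$, on the region
$1-f\leq t\leq1\leq t+x$. Thus $\mathcal A_{12}=\alpha_x(dy)\,e^{-x}dx$, where $\alpha_x$ is a positive measure
on $[y_1,y_1+f]$ of mass at most $2f$. The measure $\mathcal A_{13}$ is the same one on the topology $13|2$.

Fix the topology and let $\pi_{y,x}$ be the law of one site. The joint law of the states of the three
lineages at height $t$ depends only on $x$. Each state then travels to its leaf with retention probability
$y$. So $\pi_{y,x}$ is a polynomial of degree at most $3$ in $y$, with coefficients bounded uniformly in $x$.
For $0\leq y\leq y_1$, every pattern has probability at least $((1-y_1)/4)^3$. Hence
Proposition~\ref{prop:match} applies with an absolute $\kappa$, for all $y_0\in[0,y_1]$ and $R\leq1$.

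\emph{A divergence bound.} Let $f\leq W\leq1/4$ and $I=[y_1-W,y_1]$. For $y\in I$, both $Q_{12}$ and $Q_{13}$
have density at least $e^{-x}/5$ on each topology. Suppose that a law $Q$ satisfies
\begin{equation}\label{eq:form}
Q-Q_{13}=\begin{cases}
\nu_x(dy)\,e^{-x}dx&\text{on }12|3,\\
-\nu_x(dy)\,e^{-x}dx&\text{on }13|2,\\
0&\text{on }23|1,
\end{cases}
\end{equation}
where each $\nu_x$ has order $q$, is supported in $[y_1-W,y_1+f]$, and has $|\nu_x|\leq V$. We claim that
\begin{equation}\label{eq:chi}
\chi^2(\overline Q,\overline{Q_{13}})\leq CV^2\,4^{-q}e^{CkW^2}/W.
\end{equation}
Revealing the topology and $x$ along with the sequences can only increase the divergence. Under $Q_{13}$, the
joint density of a topology, a gap $x$ and sequences $\omega$ is at least
$\frac15e^{-x}\int_I\pi_{y_0,x}^{\otimes k}(\omega)\,dy_0$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\left(\int_I\pi_{y_0,x}^{\otimes k}(\omega)\,dy_0\right)^{-1}
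\leq\frac1{W^2}\int_I\frac{dy_0}{\pi_{y_0,x}^{\otimes k}(\omega)}.
\end{equation*}
The two topologies give the same bound, so
\begin{equation*}
\chi^2(\overline Q,\overline{Q_{13}})\leq\frac{10}{W^2}\int_0^\infty e^{-x}\int_I
\left\|\int\pi_{y,x}^{\otimes k}\,\nu_x(dy)\right\|^2_{\pi_{y_0,x}^{\otimes k}}dy_0\,dx.
\end{equation*}
Proposition~\ref{prop:match} with $R=2W$ gives~\eqref{eq:chi}.

Choose $c_3\leq1/8$ so small that $4^{-q}e^{CkW^2}\leq e^{-q}$ in~\eqref{eq:chi} when $W=c_3\sqrt{q/k}$. Then
define $c_4<1$ by $c_4^{3/2}=c_3/75$.

\emph{The case $c_4\Gamma<1$.} Take $Q=Q_{12}$. Its total variation distance from $Q_{13}$ is at most $f$, so
$m\geq1/(2f)$. This is at least $cm_0$ when $k\geq1/(16f^2)$. For smaller $k$, use~\eqref{eq:chi} with
$\nu_x=\alpha_x$, $q=0$ and $W=1/(4\sqrt k)$. It gives $\chi^2\leq Cf^2\sqrt k$, and again $m\geq cm_0$. As
$\Gamma$ is bounded, Part 2 follows in this case.

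\emph{The case $c_4\Gamma\geq1$.} Let
\begin{equation*}
q=\min\{3k+1,\lfloor c_4\Gamma\rfloor\},\qquad W=c_3\sqrt{q/k}\leq1/4.
\end{equation*}
Since $\Gamma^{3/2}=\eps/(f\sqrt k)$, we have
\begin{equation}\label{eq:small}
q^2f/W=q^{3/2}f\sqrt k/c_3\leq\eps/75.
\end{equation}
In particular $f\leq W$. Let $\iota$ map $I$ onto $[-1,1]$ as before, and let $\mathcal L_j$ be the Legendre
polynomials. They satisfy $|\mathcal L_j|\leq1$ on $[-1,1]$ and $\int_{-1}^1\mathcal L_j^2=2/(2j+1)$. For
$y\in I$ define
\begin{equation*}
\beta_x(y)=\sum_{j<q}\frac{2j+1}{W}\,\mathcal L_j(\iota(y))\int\mathcal L_j(\iota(y'))\,\alpha_x(dy'),
\end{equation*}
and put $\beta_x=0$ elsewhere. By orthogonality, $\nu_x=\alpha_x-\beta_x(y)\,dy$ has order $q$. On the support
of $\alpha_x$, \eqref{eq:edge} and~\eqref{eq:small} give
$|\mathcal L_j(\iota(y'))|\leq e^{2q\sqrt{f/W}}\leq e^2$. Therefore
\begin{equation*}
|\beta_x|\leq15q^2f/W\leq\eps/5,\qquad|\nu_x|\leq17q^2f.
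\end{equation*}

Let $\mathcal B_{12}$ and $\mathcal B_{13}$ be the signed measure $\beta_x(y)\,dy\,e^{-x}dx$, placed on the
topologies $12|3$ and $13|2$ respectively. Define
\begin{equation*}
Q=Q_{12}-\mathcal B_{12}+\mathcal B_{13}.
\end{equation*}
It has total mass $1$. Since $Q_{12}$ has density at least $e^{-x}/5$ for $y\in I$, we get
$|dQ/dQ_{12}-1|\leq\eps$. So $Q$ is a probability, and it satisfies~\eqref{eq:form}.

If $k\leq c\sqrt{\eps/f}$ with $c$ small, then $c_4\Gamma\geq4k$, so we are in the present case and $q=3k+1$.
Whenever $q=3k+1$, the measure $\nu_x$ integrates $\pi_{y,x}^{\otimes k}$ to zero, and
$\overline Q=\overline{Q_{13}}$. This proves Part 1, and also Part 2 for this value of $q$. If $q<3k+1$, then
$q\geq c_4\Gamma/2$, and~\eqref{eq:chi} gives
\begin{equation*}
\chi^2(\overline Q,\overline{Q_{13}})\leq Cf^2\sqrt k\,q^4e^{-q}\leq Cf^2\sqrt k\,e^{-c\Gamma}.
\end{equation*}
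Here $\Gamma\geq1$, so $kf^2\leq1$ and $m_0\leq2/(f^2\sqrt k)$. Part 2 follows from~\eqref{eq:twopoint}.
\end{proof}

\section{Generalization}\label{section:general}

\paragraph{Recombination within loci.} So far all sites of a locus have shared one tree. Now let site $j$
have its own tree $G_j$, with metric $D^{(j)}$. The joint law of $(G_1,\ldots,G_k)$ is arbitrary, and the sites
evolve independently given the trees. We require Isolation at every site. We read Sorting as a property of the
whole locus:
\begin{equation*}
\prob\left[D^{(j)}_{ab}\leq d_{ab}+f/4\ \text{ for all }j\right]\geq p.
\end{equation*}
Consistent estimation is still possible, but the square root is lost.

\begin{proposition}[Threshold: Recombining Loci]
In this model, Tempered GLASS with $P(z)=z^k$, $\theta=2$ and $\eta=f/4$ is consistent if $k\geq8L/f$. If
$4f\leq h\leq1$ and $k\leq L/(384f)$, then no method is consistent, even for three species under the clock.
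\end{proposition}
\begin{proof}
The statistic is $e^{ks}\xi_1\cdots\xi_k$. Its mean given the trees is $\prod_j\exp(s-D^{(j)}_{ab})$, which is
positive. So its overall mean is at most $1$ for $s\leq d_{ab}$, and at least $pe^{k\eta}\geq1/p\geq16$ for
$s\geq d_{ab}+2\eta$. We conclude as in Proposition~\ref{prop:consistency}.

For the lower bound, take the measures $\mu_\pm$ from the proof of Proposition~\ref{prop:lower}, with $q=2$ and
$W=1/8$. We do not need~\eqref{eq:admissible}, because we can bound $\Delta$ directly:
\begin{equation*}
\Delta\leq T_2(1+16f)=1+64f+512f^2\leq e^{192f}.
\end{equation*}
Define $Q_1$ and $Q_2$ as in that proof, choosing among the three types of tree once per locus, but drawing $y$
independently at each site. Since $\pi_y$ is quadratic, $\int\pi_y\,d\mu_+=\int\pi_y\,d\mu_-$, so the two sequence
laws coincide. Isolation holds as before, and $G_0$ gives Sorting for the pairs separated by the root. The sister
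pair coalesces at its split at all $k$ sites with probability at least
$\Delta^{-k}/4\geq\sqrt p/4\geq p$.
\end{proof}

\paragraph{Linkage and other substitution models.} Proposition~\ref{prop:consistency} uses the independence of
loci only through the law of large numbers. With $B=1$, it therefore holds for any stationary ergodic sequence of
loci. It uses the Jukes--Cantor model only through the identity $\E[\xi_j\,|\,G]=e^{-D_{ab}}$. Consider any known
irreducible reversible rate matrix, run at stationarity, and scale lengths so that $-1$ is an eigenvalue. Let $u$
be a corresponding right eigenvector with unit second moment. If $X_a$ and $X_b$ are the states of $a$ and $b$ at
site $j$, then $\xi_j=u(X_a)u(X_b)$ satisfies the same identity. So $4L/\sqrt f$ sites suffice in that setting too.

\end{document}
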